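\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Hardness of Value-EJR for Nearly Equal\\ and Fixed Irrational Candidate Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of proportional representation in approval-based multiwinner voting with candidate qualities. When all qualities are equal, a committee satisfying value-based extended justified representation (value-EJR) can be found in polynomial time. Boehmer, Dong, Kreisel, and Utke proved that the problem is NP-hard in general, using two qualities whose ratio grows polynomially with the instance. We show that the qualities need neither be far apart nor depend on the instance. With $n$ voters, the problem is NP-hard when the only qualities are $1$ and $1-\frac1n$, or $1$ and $1-2^{-n}$. It is also NP-hard for certain fixed sets of three qualities with irrational ratios, which can be chosen arbitrarily close to each other. For \emph{every} fixed pair of qualities with irrational ratio, there is no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms. For integer qualities, NP-hardness holds already with values at most $(\log n)^2$. Finally, we prove that computing a reciprocal value-EJR committee is NP-hard, which settles a case left open by Boehmer et al. The complexity for fixed sets of two or more rational qualities remains open.
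\end{abstract}

\section{Introduction}

When a committee is elected from approval ballots, the organizer often knows something about the candidates that the ballots do not show. Grant proposals come with review scores, and public projects come with an estimated chance of completion. \citet{BDKU26} model this by giving every candidate a quality score. Their axiom \emph{value-EJR} adapts extended justified representation (EJR) to this setting. If a group of voters is large enough to fill $\ell$ seats and agrees on $\ell$ candidates, then the selected candidates approved by one of its members must have at least the total quality of these $\ell$ candidates.

A value-EJR committee always exists, but \citet{BDKU26} show that finding one is NP-hard. In their reduction, every voter has a private candidate of quality $1$, and all other candidates have a polynomially small quality. The large ratio is central to the argument: a voter gives up their private candidate only in exchange for very many others. Scores in applications rarely look like this. They tend to lie in a narrow range or to come from a short list of grades. Since the problem is easy for equal qualities, one may hope that it stays easy under such restrictions. In this paper, we show that several restrictions of this kind do not help.

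\subsection{Our Contributions}

Table~\ref{tab:results} compares our results with what was known. Value-EJR is a special case of EJR for additive utilities and unit costs, so our lower bounds for value-EJR apply to that problem as well.

\begin{table}[t]
\centering\small
\caption{Complexity of computing a value-EJR committee with $n$ voters. QP is quasi-polynomial time, and ETH is the Exponential Time Hypothesis.}
\label{tab:results}
\begin{tabular}{@{}p{6.3cm}p{4.7cm}p{3.7cm}@{}}
\toprule
Qualities & Complexity & Reference\\
\midrule
all equal & polynomial & \citet{AEH18}\\
$1$ and one polynomially small value & NP-hard & \citet{BDKU26}\\
\midrule
$1$ and $1-\frac1n$, or $1$ and $1-2^{-n}$ & NP-hard & Theorem~\ref{thm:near}\\
three fixed values with irrational ratios and rationally dependent reciprocals & NP-hard & Theorem~\ref{thm:three}\\
any two fixed values with irrational ratio & not in QP unless $\mathrm{NP}\subseteq\mathrm{QP}$ & Theorem~\ref{thm:two}\\
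integers up to $(\log n)^2$ & NP-hard & Theorem~\ref{thm:int}\\
integers up to $(\log\log n)^2$ & not polynomial under ETH & Theorem~\ref{thm:int}\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:templates}, we show how to simulate a private candidate of very high quality with many candidates of ordinary quality. We attach a group of helpers to a voter. The helpers can be served with fewer seats only if the voter is fully satisfied elsewhere, because any partial saving is lost to rounding. We capture the required arithmetic in the notion of a \emph{template} and give one reduction that works for all valid templates.

In Section~\ref{sec:hardness}, we construct templates for the restrictions in Table~\ref{tab:results}. Theorem~\ref{thm:near} implies the hardness theorem of \citet{BDKU26}, and it shows that hardness appears even when qualities only break ties between candidate sets of the same size. To our knowledge, Theorems~\ref{thm:three} and~\ref{thm:two} are the first hardness results for computing EJR committees in which the set of utility values is independent of the instance. By Theorem~\ref{thm:two}, unless $\mathrm{NP}\subseteq\mathrm{QP}$, a fixed set of qualities can admit a polynomial-time rule only if all its ratios are rational.

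In Section~\ref{sec:reciprocal}, we consider reciprocal value-EJR. \citet{BDKU26} show that this weaker axiom is compatible with $\frac34$ of the optimal total quality, and they leave open whether it can be satisfied in polynomial time. We prove that this is NP-hard.

\subsection{Related Work}

EJR was introduced by \citet{ABC17}. Without qualities, it can be satisfied in polynomial time \citep{AEH18,PS20}, and \citet{BGP26} recently obtained the same for the core. \citet{PPS21} extend EJR to additive utilities and show that it is always satisfiable. They also observe that arbitrary costs make it weakly NP-hard, and that EJR up to one candidate can be achieved in polynomial time. Stronger guarantees up to one candidate are due to \citet{NT26} and \citet{Sko26}. Our results concern the exact axiom with unit costs.

The closest works are those of \citet{BDKU26} and \citet{BRT26}. The latter prove that full justified representation is NP-hard to satisfy for utilities in $\{0,\dots,5\}$. That axiom is stronger than EJR, so its hardness does not transfer. They also show that no sequential rule satisfies EJR for utilities in $\{0,1,2,3\}$, which is a lower bound for a restricted class of algorithms.

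Both papers base their reductions on private candidates. The graph part of our reduction is adapted from \citet{BDKU26}. In particular, the choice of \textsc{Balanced Biclique}, the filler voters, the blocks of identical candidates, and the final counting argument come from their proof. What we add is the simulation of the private candidates, a way to give helpers fractional costs, and the arithmetic constructions. The latter use classical facts on Farey fractions, irrational rotations, and primes \citep{HW08}.

\section{Model}

We follow the notation of \citet{BDKU26}. There is a set $V$ of $n$ voters and a set $C$ of $m$ candidates. An \emph{instance} $(A,k,h)$ consists of an approval set $A_i\subseteq C$ for each voter $i$, a target size $k\le m$, and a quality $h_c>0$ for each candidate $c$. A \emph{committee} is a set of $k$ candidates. We write $h(X)=\sum_{c\in X}h_c$ and call $h(A_i\cap W)$ the \emph{utility} of voter $i$ for $W\subseteq C$. We let $[x]=\{1,\dots,x\}$, and logarithms are binary.

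\paragraph{Proportionality.}
The \emph{weight} of a group $S\subseteq V$ is $|S|k/n$. A \emph{claim} is a pair $(S,D)$ such that $D\neq\emptyset$, all voters in $S$ approve all candidates in $D$, and the weight of $S$ is at least $|D|$. A set $W\subseteq C$ of any size \emph{meets} this claim if $h(A_i\cap W)\ge h(D)$ for some $i\in S$.

\begin{definition}[\citealp{BDKU26}]
A committee satisfies \emph{value-EJR} if it meets all claims.
\end{definition}

Multiplying all qualities by the same factor does not affect this axiom. We therefore impose the usual normalization $h_c\le1$ only in Section~\ref{sec:reciprocal}.

\paragraph{Computational Problems.}
We call a search problem NP-hard if a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$. Quasi-polynomial time (QP) means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$ \citep{IP01}, and hence that $\mathrm{NP}\not\subseteq\mathrm{QP}$. When the qualities come from a fixed finite set $Q$, the input only says which element of $Q$ each candidate has. In particular, it contains no irrational numbers.

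We reduce from \textsc{Balanced Biclique}. The input is a bipartite graph $G=(P\cup R,E)$ with $\nu$ vertices and an integer $\kappa$ with $1\le\kappa\le\min\{|P|,|R|\}$. The question is whether some $\kappa$ vertices of $P$ have $\kappa$ common neighbors, that is, whether $G$ contains a $K_{\kappa,\kappa}$. This problem is NP-complete \citep{GJ79}.

\section{Simulating a Private Candidate}\label{sec:templates}

Suppose that $n=k$ and that a voter has a private candidate of quality $\theta$. This candidate takes up one seat, and the seat can be saved only if the voter gets utility $\theta$ from other candidates. We reproduce this behavior with candidates whose qualities are much smaller than $\theta$. We begin with an example and then give the general definition.

\subsection{Two Nearly Equal Qualities}

\begin{example}\label{ex:basic}
Let $1-\frac1L<\beta<1$, and let the following $L$ voters be part of an instance with $n=k$. The \emph{terminal} $z$ may approve further candidates, while the \emph{helpers} $v_1,\dots,v_{L-1}$ do not.
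\begin{center}
\begin{tabular}{@{}ccc@{}}
\toprule
 & $d_1,\dots,d_{L-1}$ & $c_1,\dots,c_L$\\
quality & $1$ & $\beta$\\
\midrule
$v_1,\dots,v_{L-1}$ & \checkmark & \checkmark\\
$z$ & & \checkmark\\
\bottomrule
\end{tabular}
\end{center}
The helpers have a claim to utility $L-1$. Together with $z$, they have a claim to utility $\theta=\beta L>L-1$. Selecting $c_1,\dots,c_L$ meets both claims with $L$ seats. If fewer than $L$ of the displayed candidates are selected, then the first claim forces them to be exactly $d_1,\dots,d_{L-1}$. In that case no helper meets the second claim, so $z$ must get utility $\theta$ entirely from other candidates.
\end{example}

\subsection{Templates}

We generalize the example in two ways. First, a terminal may have several groups of helpers, each with candidates of its own quality. Second, the candidates of the $j$-th group may be shared by $t_j$ such groups, which belong to different terminals. Each of these terminals is then charged only $1/t_j$ of a seat per candidate.

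\begin{definition}\label{def:template}
A \emph{template} consists of a set $T$ of $L$ candidates with given qualities, a \emph{base quality} $q$, and a nonempty list of \emph{helpers} $(q_j,L_j,t_j)$ for $j\in[s]$. Here $q_j$ is a quality, and $L_j$ and $t_j$ are positive integers such that
\begin{equation}\label{eq:eta}
\eta:=L-\sum_{j\in[s]}\frac{L_j}{t_j}
\qquad\text{satisfies}\qquad
0<\eta\le\frac1{t_j}\quad\text{for all }j\in[s].
\end{equation}
Let $\theta=h(T)$. The template is \emph{valid} if
\begin{enumerate}[label=(V\arabic*),leftmargin=*,nosep]
\item $Lq\le\theta<(L+1)q$,
\item $q_jL_j<\theta$ for all $j\in[s]$, and
\item every nonempty proper subset $X$ of $T$ satisfies
\[
\operatorname{loss}(X):=|X|-\sum_{j\in[s]}\frac1{t_j}\Bigl\lfloor\frac{h(X)}{q_j}\Bigr\rfloor\ \ge\ \eta .
\]
\end{enumerate}
\end{definition}

In the reduction, the terminal has weight $\eta$ and its $j$-th helper group has weight $L_j/t_j$, so together they can claim $T$. By (V2), helpers who receive only what their own claims demand do not meet this joint claim. The number $\operatorname{loss}(X)$ compares the seats taken by $X$ with the seats that $X$ can save on the helpers' candidates. Thus (V3) ensures that selecting a part of $T$ is no cheaper than selecting all of it.

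\begin{theorem}\label{thm:reduction}
Let $(G,\kappa)$ be an instance of \textsc{Balanced Biclique} with $\nu$ vertices, and consider a template with $L\ge2\nu^3$. Let $t=\max_jt_j$ and $\Lambda=\operatorname{lcm}(t_1,\dots,t_s)$. In time $(L\Lambda)^{O(t)}$, one can construct an instance $(A,k,h)$ that uses only the qualities of the template and has $n=\Lambda k$ and $L<k<m$. There is a test on sets $W\subseteq C$, running within the same time bound, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If the test accepts some set $W$, then $G$ contains a $K_{\kappa,\kappa}$.
\item If the template is valid and $G$ contains a $K_{\kappa,\kappa}$, then the test accepts every set $W$ with $|W|\le k+1$ that meets all claims.
\end{enumerate}
The profile $A$, the size $k$, and the test depend only on $G$, $\kappa$, and the integers $L,L_j,t_j$.
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. Given a valid template, we can thus decide \textsc{Balanced Biclique} by computing a value-EJR committee and running the test on it. By (i), it even suffices to have a list of templates of which at least one is valid: we try all of them and answer yes if some test accepts. For this reason, our reductions never compute with irrational numbers. The extra seat allowed in (ii) is used in Section~\ref{sec:reciprocal}.

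\section{Hardness for Restricted Qualities}\label{sec:hardness}

We now construct valid templates. We may always assume that $\nu$ exceeds a suitable constant, since smaller graphs can be solved directly. Note that (V1) holds whenever all candidates in $T$ have the base quality.

\subsection{Nearly Equal Qualities}

Example~\ref{ex:basic} already gives our first result.

\begin{theorem}\label{thm:near}
Let $\delta(n)$ be a rational number that is computable in time polynomial in $n$ and satisfies $0<\delta(n)\le\frac1n$. Computing a value-EJR committee is NP-hard, even if $n=k$ and every candidate has quality $1$ or $1-\delta(n)$.
\end{theorem}

\begin{proof}
Let $L=2\nu^3$, let $T$ consist of $L$ candidates of base quality $\beta$, and use the single helper $(1,L-1,1)$. Then $\eta=t=\Lambda=1$. The template is valid for every $\beta\in(1-\frac1L,1)$, because $L-1<\beta L$ and $x-\lfloor x\beta\rfloor\ge1$ for all integers $x\ge1$. In the instance from Theorem~\ref{thm:reduction}, the number $n=k$ exceeds $L$ and does not depend on $\beta$. We may therefore set $\beta=1-\delta(n)$. The reduction takes polynomial time.
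\end{proof}

For $\delta(n)=\frac1n$, the second quality can be encoded in unary, so we recover the theorem of \citet{BDKU26}. For $\delta(n)<\frac1n$, a voter always prefers a committee with more approved members, and qualities matter only when these numbers are equal.

\subsection{Three Fixed Qualities}

The qualities in Theorem~\ref{thm:near} still depend on $n$. To remove this dependence, we use a fact familiar from Beatty sequences. If $\gamma_1$ and $\gamma_2$ are irrational and sum to $1$, then $\lfloor x\gamma_1\rfloor+\lfloor x\gamma_2\rfloor=x-1$ for every integer $x\ge1$. Two helpers can thus lose one seat to rounding on every nonempty subset of $T$, however large $T$ is. The same idea works for other rational relations.

\begin{theorem}\label{thm:three}
Let $Q$ be a fixed set of three qualities whose pairwise ratios are irrational and whose reciprocals are linearly dependent over $\mathbb Q$. Computing a value-EJR committee for instances with qualities in $Q$ is NP-hard.
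\end{theorem}

One example is $Q=\{1,\varphi^{-1},\varphi^{-2}\}$, where $\varphi$ is the golden ratio. Another is $Q=\{1,\frac1{1+\xi},\frac1{1+2\xi}\}$ for any irrational $\xi>0$. Hence, for every $\varepsilon\in(0,1)$, the problem is NP-hard for some fixed set of three algebraic numbers in $[1-\varepsilon,1]$.

\begin{proof}
Take a nontrivial integer relation between the three reciprocals. No coefficient is zero, because the ratios are irrational, and the coefficients do not all have the same sign. We can therefore write $Q=\{q,q_1,q_2\}$ such that the irrational numbers $\gamma_i=q/q_i$ satisfy
\[
a_1\gamma_1+a_2\gamma_2=t
\]
for positive integers $a_1,a_2,t$ with $\gcd(a_1,a_2,t)=1$. Consider positive integers $L,L_1,L_2$ with
\begin{equation}\label{eq:bezout}
tL-a_1L_1-a_2L_2=1 .
\end{equation}
Let $T$ consist of $L$ candidates of base quality $q$, and use $a_i$ copies of the helper $(q_i,L_i,t)$ for $i\in\{1,2\}$. This is a template with $\eta=1/t$. For $X\subseteq T$ of size $x\ge1$, we have
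\[
t\cdot\operatorname{loss}(X)=tx-a_1\lfloor x\gamma_1\rfloor-a_2\lfloor x\gamma_2\rfloor .
\]
This integer is positive, since $tx=a_1x\gamma_1+a_2x\gamma_2$ and $x\gamma_1$ is not an integer. So (V3) holds. Condition (V2) says that the numbers $e_i=L\gamma_i-L_i$ are positive. By \eqref{eq:bezout}, we have $a_1e_1+a_2e_2=1$. Hence the template is valid if $0<e_1<1/a_1$.

We show that this can be achieved with $N\le L\le2N$ for every sufficiently large $N$. Fix an integer solution $(L^\circ,L_1^\circ,L_2^\circ)$ of \eqref{eq:bezout}, which exists by the gcd condition. For all integers $u$ and $v$, the triple
\[
(L,L_1,L_2)=(L^\circ+a_2u,\ L_1^\circ+a_2v,\ L_2^\circ+tu-a_1v)
\]
also solves \eqref{eq:bezout}, and it has $e_1=L^\circ\gamma_1-L_1^\circ+a_2(u\gamma_1-v)$. A suitable $v$ thus exists whenever $u\gamma_1$ lies, modulo $1$, in a fixed open interval of length $1/(a_1a_2)$. The multiples of $\gamma_1$ are dense modulo $1$, so there is a constant $g$ such that $\gamma_1,2\gamma_1,\dots,g\gamma_1$ meet every open interval of this length. By translation, any $g$ consecutive integers contain a suitable $u$. For large $N$, we therefore find a solution with $N\le L\le2N$ and $0<e_1<1/a_1$. It has $L_i>L\gamma_i-1>0$ for both $i$.

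Now set $N=2\nu^3$ and list the templates for all positive solutions of \eqref{eq:bezout} with $N\le L\le2N$. There are polynomially many, and at least one is valid. As $\Lambda=t$ is a constant, Theorem~\ref{thm:reduction} gives a polynomial-time reduction.
\end{proof}

\subsection{Two Fixed Qualities}

Two qualities with irrational ratio satisfy no rational relation. We make up for this by approximating their ratio very precisely with a sum $\sum_j1/t_j$. The numbers $t_j$ then grow slowly with the graph, so the reduction takes quasi-polynomial time.

\begin{theorem}\label{thm:two}
Let $\beta\in(0,1)$ be any fixed irrational number. If value-EJR committees for instances with qualities in $\{1,\beta\}$ can be computed in quasi-polynomial time, then $\mathrm{NP}\subseteq\mathrm{QP}$.
\end{theorem}

We need two lemmas. The first produces precise sums from small denominators. The second finds a size for $T$ at which rounding wastes relatively less than at every smaller size.

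\begin{lemma}\label{lem:primes}
Let $N$ be large, let $\pi_1<\pi_2<\cdots$ be the primes, and let $\sigma$ be minimal such that $\Pi=\pi_1\cdots\pi_\sigma\ge N$. Then $\sigma=O(\log N/\log\log N)$, $\pi_\sigma=O(\log N)$, and $\Pi=O(N\log N)$. Moreover, for every integer $M$, there are integers $0\le a_i<\pi_i$ with
\[
\sum_{i\in[\sigma]}a_i\frac{\Pi}{\pi_i}\equiv M\pmod\Pi ,
\]
and this sum is smaller than $\sigma\Pi$.
\end{lemma}

\begin{proof}
Since $\pi_i\ge i+1$, we have $\sigma!\le\pi_1\cdots\pi_{\sigma-1}<N$, so $\sigma\log\sigma=O(\log N)$. The three bounds follow from this, from Chebyshev's estimate $\pi_\sigma=O(\sigma\log\sigma)$, and from $\Pi<N\pi_\sigma$. Choose $a_i$ such that $a_i\Pi/\pi_i\equiv M\pmod{\pi_i}$. The sum is then congruent to $M$ modulo every $\pi_i$, and each of its terms is smaller than $\Pi$.
\end{proof}

\begin{lemma}\label{lem:farey}
Let $\beta\in(0,1)$ be irrational, and let $N>1/\beta$ be an integer. There are an ordering $(q,q')$ of $\{1,\beta\}$ and integers $L,L'\in[N]$ with $L>\beta N/2$ and $q'L'<qL$ such that
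\[
L\Bigl\lfloor\frac{xq}{q'}\Bigr\rfloor\le xL'-1\qquad\text{for all }x\in[L-1].
\]
\end{lemma}

\begin{proof}
Among the reduced fractions in $[0,1]$ with denominator at most $N$, let $f/g$ be the largest one below $\beta$, and let $f'/g'$ be the smallest one above $\beta$. We have $f\ge1$, as $1/N<\beta$. The fraction $(f+f')/(g+g')$ lies strictly between the two, so $g+g'>N$.

If $g>N/2$, take $(q,q',L,L')=(\beta,1,g,f)$. Then $q'L'=f<\beta g=qL$. For $x\in[g-1]$, the fraction $\lfloor x\beta\rfloor/x$ is below $\beta$ and has a denominator smaller than $g$. It is therefore strictly smaller than $f/g$, which gives $g\lfloor x\beta\rfloor\le xf-1$.

Otherwise $g'>N/2$, and we take $(q,q',L,L')=(1,\beta,f',g')$. Then $qL=f'>\beta g'=q'L'$, and in particular $L>\beta N/2$. Let $x\in[f'-1]$ and $y=\lfloor x/\beta\rfloor\ge x$. The choice of $f'/g'$ implies $(f'-1)/g'<\beta$, so $y<g'$. The fraction $x/y$ is above $\beta$ and has a denominator smaller than $g'$. It is therefore strictly larger than $f'/g'$, which gives $f'y\le xg'-1$.
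\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix an integer $c\ge2/\beta$ and let $N=2c\nu^3$. Apply Lemma~\ref{lem:primes} to $N^2$ to obtain $\sigma$ and $\Pi\ge N^2$, and put $d=c\sigma$. As $N$ is large, we have $\pi_\sigma\le N$.

We list one template for every ordering $(q,q')$ of $\{1,\beta\}$ and all $L,L'\in[N]$ with $L\ge2\nu^3$ and $L/L'\ge2/c$. Let $M$ be the largest integer with $\rho:=M/(d\Pi)<L/L'$. Then $M\ge2\sigma\Pi-1\ge\sigma\Pi$. Take the numbers $a_i$ from Lemma~\ref{lem:primes}, and increase $a_1$ by a multiple of $\pi_1$ until $\sum_ia_i\Pi/\pi_i=M$. Let $T$ consist of $L$ candidates of base quality $q$, and use $a_i$ copies of the helper $(q',L',d\pi_i)$ for each $i\in[\sigma]$. The numbers $1/t_j$ of all helpers sum to $\rho$. Hence $\eta=L-\rho L'$, and the choice of $M$ gives
\[
0<\eta\le\frac{L'}{d\Pi}\le\frac1{dN}\le\min\Bigl\{\frac1{d\pi_\sigma},\frac1{L'}\Bigr\}.
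\]
In particular, \eqref{eq:eta} holds.

The parameters from Lemma~\ref{lem:farey} occur in our list, since they satisfy $L>\beta N/2\ge2\nu^3$ and $L/L'>q'/q\ge\beta\ge2/c$. Their template satisfies (V2) because $q'L'<qL$. It also satisfies (V3): for $X\subseteq T$ of size $x\in[L-1]$,
\[
\operatorname{loss}(X)=x-\rho\Bigl\lfloor\frac{xq}{q'}\Bigr\rfloor
\ge x-\frac{L}{L'}\Bigl\lfloor\frac{xq}{q'}\Bigr\rfloor\ge\frac1{L'}\ge\eta .
\]
So one of the at most $2N^2$ listed templates is valid. All of them have $t\le d\pi_\sigma=O((\log N)^2)$ and $\Lambda\le d\Pi=N^{O(1)}$. By Theorem~\ref{thm:reduction}, the instances can be built in time $2^{O((\log\nu)^3)}$. A quasi-polynomial-time algorithm for value-EJR thus solves \textsc{Balanced Biclique} in quasi-polynomial time.
\end{proof}

\subsection{Small Integer Qualities}

After scaling to integers, both the reduction of \citet{BDKU26} and Theorem~\ref{thm:near} use qualities that are at least polynomially large. Much smaller integers suffice, because a few small numbers can have a large least common multiple.

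\begin{theorem}\label{thm:int}
Computing a value-EJR committee is NP-hard, even if all qualities are positive integers that are at most $(\log n)^2$. Under ETH, there is no polynomial-time algorithm even if they are at most $(\log\log n)^2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:primes} with $N=2\nu^3$ and $M=-1$. Then $\sum_ia_i\Pi/\pi_i=r\Pi-1$ for some $r\in[\sigma]$. Put $L=r\Pi$. Let $T$ consist of $L-1$ candidates of base quality $2$ and one candidate of quality $3$. For each $i\in[\sigma]$, use $a_i$ copies of the helper $(2r\pi_i,\Pi/\pi_i,1)$. This is a template with $\eta=t=\Lambda=1$.

We have $\theta=2L+1$, and every helper has $q_jL_j=2L$. So (V1) and (V2) hold. A set $X\subseteq T$ of size $x\ge1$ has quality $2x$ or $2x+1$. All helper qualities are even, so
\[
\operatorname{loss}(X)=x-\sum_{i\in[\sigma]}a_i\Bigl\lfloor\frac{x}{r\pi_i}\Bigr\rfloor
\ge x-x\cdot\frac{L-1}{L}>0 .
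\]
Since $\operatorname{loss}(X)$ is an integer, (V3) follows. The number $L$ is polynomial in $\nu$, and the largest quality is at most $2\sigma\pi_\sigma=o((\log N)^2)$. As $n>L\ge N$, Theorem~\ref{thm:reduction} gives the first statement.

For the second statement, fix $\varepsilon=1/b$ for a positive integer $b$, and replace each voter by $2^{\lceil N^\varepsilon\rceil}$ identical voters while keeping $k$. Every value-EJR committee of the new instance meets all claims of the old one. The new instance has $\log\log n\ge\varepsilon\log N$, so its qualities are at most $(\log\log n)^2$ for large $N$. A polynomial-time algorithm would therefore solve \textsc{Balanced Biclique} in time $2^{O(\nu^{3\varepsilon})}$ for every such $\varepsilon$. A 3-SAT formula with $v$ variables reduces to a graph with $\nu=v^{O(1)}$ vertices. For small enough $\varepsilon$, this contradicts ETH.
\end{proof}

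Templates cannot bring the integer qualities down to a constant, as we show next. This is a limit of our method and does not yield an algorithm.

\begin{observation}\label{obs:limit}
If a valid template has integer qualities, then $L\le\operatorname{lcm}(q_1,\dots,q_s)$.
\end{observation}

\begin{proof}
Let $M=\operatorname{lcm}(q_1,\dots,q_s)$ and suppose that $L>M$. Among any $M$ integers, there is a nonempty selection whose sum is divisible by $M$. So $M$ divides $h(X)$ for some nonempty proper subset $X$ of $T$. By (V2),
\[
\operatorname{loss}(X)+\operatorname{loss}(T\setminus X)=L-\sum_{j\in[s]}\frac1{t_j}\Bigl\lfloor\frac\theta{q_j}\Bigr\rfloor\le\eta ,
\]
whereas (V3) requires this sum to be at least $2\eta$.
\end{proof}

\section{Reciprocal Proportionality}\label{sec:reciprocal}

Under the reciprocal axioms, a group needs more voters to claim a candidate of lower quality. In this section, all qualities lie in $(0,1]$.

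\begin{definition}[\citealp{BDKU26}]
A committee $W$ satisfies \emph{reciprocal value-EJR} if, for every $S\subseteq V$ and every nonempty $D\subseteq\bigcap_{i\in S}A_i$ with $|S|\ge\frac nk\sum_{c\in D}\frac1{h_c}$, some $i\in S$ has $h(A_i\cap W)\ge h(D)$.
\end{definition}

The reduction of \citet{BDKU26} relies on a claim to candidates of very low quality, and the reciprocal axiom makes such claims much more expensive. For nearly equal qualities, the increase is so small that one additional seat pays for it.

\begin{theorem}\label{thm:reciprocal}
Computing a reciprocal value-EJR committee is NP-hard, even if every candidate has quality $1$ or $\frac n{n+1}$.
\end{theorem}

\begin{proof}
Let $(A,k,h)$ be the instance from the proof of Theorem~\ref{thm:near} for $\delta(n)=\frac1{n+1}$. It has $n=k<m$, so $(A,k+1,h)$ is also an instance. Let $W$ be a reciprocal value-EJR committee of the latter. Every claim $(S,D)$ of $(A,k,h)$ satisfies
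\[
|S|\ge|D|\ge\frac n{k+1}\sum_{c\in D}\frac1{h_c},
\]
because $h_c\ge\frac n{k+1}$ for all $c$. Hence $W$ is a set of $k+1$ candidates that meets all claims of $(A,k,h)$. The test from Theorem~\ref{thm:reduction} accepts $W$ if and only if $G$ contains a $K_{\kappa,\kappa}$.
\end{proof}

\section{Conclusion}

We showed that the hardness of value-EJR does not require large differences in quality. Rounding effects are enough, and they arise for nearly equal qualities, for fixed qualities with irrational ratios, and for slowly growing integers. The same construction shows that reciprocal value-EJR is NP-hard to satisfy.

The main remaining question concerns fixed sets of rational qualities, such as $\{1,\frac12\}$. By Observation~\ref{obs:limit}, a hardness proof for this case needs a different construction. It is also open whether the conclusion of Theorem~\ref{thm:two} can be strengthened to NP-hardness.

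\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Aziz et~al.(2018)]{AEH18}
H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron.
On the complexity of extended and proportional justified representation.
In \emph{Proceedings of AAAI}, 2018.

\bibitem[Baharav et~al.(2026)]{BRT26}
C.~Baharav, J.~de~Raaij, and A.~Totschnig.
The complexity of justified representation with additive utilities.
arXiv:2609.02030, 2026.

\bibitem[Becker et~al.(2026)]{BGP26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem[Boehmer et~al.(2026)]{BDKU26}
N.~Boehmer, C.~Dong, L.~Kreisel, and M.~Utke.
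Approval-based multiwinner voting with candidate qualities.
arXiv:2609.08830, 2026.

\bibitem[Garey and Johnson(1979)]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem[Hardy and Wright(2008)]{HW08}
G.~H. Hardy and E.~M. Wright.
\emph{An Introduction to the Theory of Numbers}. Oxford University Press, sixth edition, 2008.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem[Neoh and Teh(2026)]{NT26}
T.~Y. Neoh and N.~Teh.
Strengthening proportionality in participatory budgeting with additive utilities.
arXiv:2609.08888, 2026.

\bibitem[Peters and Skowron(2020)]{PS20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of EC}, 2020.

\bibitem[Peters et~al.(2021)]{PPS21}
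D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
Proportional participatory budgeting with additive utilities.
In \emph{Proceedings of NeurIPS}, 2021. arXiv:2008.13276.

\bibitem[Skowron(2026)]{Sko26}
P.~Skowron.
Robust proportionality axioms for additive utilities.
arXiv:2610.15516, 2026.

\end{thebibliography}

\appendix

\section{The Reduction from Balanced Biclique}\label{app:reduction}

In this section, we prove Theorem~\ref{thm:reduction}. By \eqref{eq:eta}, the number $\eta$ is a multiple of $1/\Lambda$ with $1/\Lambda\le\eta\le1$.

\paragraph{Construction.}
Set
\[
B=4\nu^2,\qquad
\mu=\Bigl\lceil\frac3\eta\Bigr\rceil,\qquad
F=\Bigl\lceil\frac{L+1}\eta\Bigr\rceil-\kappa\mu,\qquad
Z=F+|P|\mu,\qquad
K=1+\sum_{j\in[s]}L_j .
\]
We have $3\le\eta\mu<4$. Since $\kappa\le\nu/2$ and $L\ge2\nu^3$, we also have $F\ge0$ and $\kappa B\le L$. Moreover,
\begin{equation}\label{eq:Z}
\eta Z<L+2+4(|P|-\kappa)<L+4\nu-1 .
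\end{equation}

The voters come in \emph{cells}. A cell of weight $w$ consists of $w\Lambda$ voters with the same approval set. The instance has $K$ \emph{layers}, and each layer contains the following cells and candidates.
\begin{itemize}[nosep]
\item There are $Z$ cells of weight $\eta$, called \emph{terminals}. Each vertex in $P$ owns $\mu$ of them, and the other $F$ are \emph{fillers}.
\item Each vertex $r\in R$ owns $B$ \emph{block candidates} of quality $q$. Within the layer, they are approved by the fillers and by the terminals owned by neighbors of $r$. There are $L+1-\kappa B$ further block candidates of quality $q$, which have no owner and are approved by all terminals of the layer.
\item For every terminal $z$ and every $j\in[s]$, there is a \emph{helper cell} $(z,j)$ of weight $L_j/t_j$.
\item For every terminal $z$, there is a copy $T_z$ of $T$. Its candidates are approved by $z$ and by the cells $(z,1),\dots,(z,s)$.
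\end{itemize}
The layers are connected by \emph{pool candidates}. For every $j\in[s]$ and every set $J$ of exactly $t_j$ terminals, taken from any layers, we add $L_j$ pool candidates of quality $q_j$. They are approved by the cells $(z,j)$ with $z\in J$. There are no other approvals.

A terminal and its helper cells have total weight $L$. We set $k=KZL$, so that $n=\Lambda k$ and the stated weights agree with the definition of weight. We have $k>L$ because $K\ge2$. The sets $T_z$ contain $k$ candidates in total, so $m>k$. Further, $\sum_jL_j<tL$ gives $K\le\Lambda L$, and \eqref{eq:Z} gives $Z\le2\Lambda L$. There are at most $K(KZ)^t$ pool candidates, so the construction takes time $(L\Lambda)^{O(t)}$.

\paragraph{The Test.}
Given $W\subseteq C$, call a terminal \emph{covered} if it approves at least $L$ block candidates in $W$. For every layer in which at least $\kappa$ vertices of $P$ own a covered terminal, pick any $\kappa$ such vertices. Accept if, for some layer, the picked vertices have $\kappa$ common neighbors in $G$. Property (i) is immediate.

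\medskip
It remains to prove (ii). From now on, the template is valid, and $W$ is a set of at most $k+1$ candidates that meets all claims. The plan is to charge all selected candidates other than block candidates to the terminals. We show that a terminal is charged less than $L$ only if it is covered. In some layer, these savings must pay for almost all selected block candidates, and this forces a biclique.

For a terminal $z$, let $X_z=W\cap T_z$. Let $y_{z,j}$ be the number of pool candidates in $W$ that the cell $(z,j)$ approves. The voters of this cell have utility $h(X_z)+q_jy_{z,j}$. Call the cell \emph{short} if this utility is less than $q_jL_j$. Define $\bar y_{z,j}=L_j$ if the cell is short, and $\bar y_{z,j}=y_{z,j}$ otherwise. In both cases,
\begin{equation}\label{eq:ybar}
\bar y_{z,j}\ge y_{z,j}
\qquad\text{and}\qquad
\bar y_{z,j}\ge L_j-\Bigl\lfloor\frac{h(X_z)}{q_j}\Bigr\rfloor ,
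\end{equation}
where the second inequality uses that $y_{z,j}$ is an integer. Finally, put
\[
\operatorname{cost}(z)=|X_z|+\sum_{j\in[s]}\frac{\bar y_{z,j}}{t_j}.
\]

\begin{lemma}\label{lem:cost}
Every terminal $z$ has $\operatorname{cost}(z)\ge L-\eta$. If $z$ is not covered, then $\operatorname{cost}(z)\ge L$.
\end{lemma}

\begin{proof}
If $X_z=T_z$, then $\operatorname{cost}(z)\ge L$. If $X_z$ is a nonempty proper subset of $T_z$, then \eqref{eq:ybar} and (V3) give $\operatorname{cost}(z)\ge L-\eta+\operatorname{loss}(X_z)\ge L$.

Now let $X_z=\emptyset$. By \eqref{eq:ybar}, we have $\bar y_{z,j}\ge L_j$ for all $j$. If this is strict for some $j$, then $\operatorname{cost}(z)\ge L-\eta+1/t_j\ge L$ by \eqref{eq:eta}. Otherwise $\operatorname{cost}(z)=L-\eta$, and we must show that $z$ is covered. In this case, each cell $(z,j)$ has utility at most $q_jL_j$, which is less than $\theta$ by (V2). The terminal and its helper cells have a claim to $T_z$, so the voters of $z$ must have utility at least $\theta$. All of this utility comes from block candidates. As $\theta\ge Lq$ by (V1), the terminal is covered.
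\end{proof}

\begin{lemma}\label{lem:layer}
There is a layer in which the set $Y$ of block candidates in $W$ and the set $O$ of covered terminals satisfy $\eta|O|>|Y|-1$.
\end{lemma}

\begin{proof}
Fix $j\in[s]$. Any $t_j$ cells of the form $(z,j)$ have total weight $L_j$ and commonly approve $L_j$ pool candidates of quality $q_j$. Since $W$ meets this claim, one of these cells is not short. So at most $t_j-1$ cells $(z,j)$ are short in the whole instance, and
\[
\sum_z\frac{\bar y_{z,j}-y_{z,j}}{t_j}\le\frac{(t_j-1)L_j}{t_j}<L_j .
\]
Every pool candidate added for $j$ is approved by exactly $t_j$ cells. Hence $\sum_zy_{z,j}/t_j$ is the number of these candidates in $W$. Summing over $j$, we see that the number of block candidates in $W$ plus the cost of all terminals is less than
\[
|W|+\sum_{j\in[s]}L_j\le k+K=K(ZL+1).
\]
In some layer, $|Y|$ plus the cost of its $Z$ terminals is therefore less than $ZL+1$. By Lemma~\ref{lem:cost}, this cost is at least $ZL-\eta|O|$, and the statement follows.
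\end{proof}

\begin{lemma}\label{lem:accept}
If $G$ contains a $K_{\kappa,\kappa}$, then the test accepts $W$.
\end{lemma}

\begin{proof}
We work in the layer from Lemma~\ref{lem:layer} and write $x=|Y|$.

\smallskip\noindent\emph{Claim 1: $x\ge1$.}
Fix a $K_{\kappa,\kappa}$ in $G$. Consider the fillers together with the terminals owned by its $\kappa$ vertices in $P$. Their weight is $\eta(F+\kappa\mu)\ge L+1$. They all approve the $\kappa B$ block candidates owned by its vertices in $R$ and the $L+1-\kappa B$ block candidates without an owner. So one of their voters has utility at least $(L+1)q$. By (V1), this exceeds $\theta$, which is all that a terminal $z$ can get from $T_z$. This voter therefore approves a candidate in $Y$.

\smallskip\noindent\emph{Claim 2: $L\le x<L+4\nu$.}
By Claim~1, we have $\eta|O|>x-1\ge0$. So some terminal is covered, which gives $x\ge L$. By \eqref{eq:Z}, we also have $x<\eta|O|+1\le\eta Z+1<L+4\nu$.

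\smallskip\noindent\emph{Claim 3: At least $\kappa$ vertices of $P$ own a covered terminal.}
Otherwise,
\[
\eta|O|\le\eta\bigl(F+(\kappa-1)\mu\bigr)=\eta\Bigl\lceil\frac{L+1}\eta\Bigr\rceil-\eta\mu<(L+2)-3=L-1 .
\]
This contradicts $\eta|O|>x-1\ge L-1$.

\smallskip\noindent\emph{Claim 4: Any $\kappa$ such vertices have $\kappa$ common neighbors.}
Choose one covered terminal for each of the vertices. The first approves at least $L$ candidates in $Y$, and each of the others misses at most $x-L<4\nu$ candidates in $Y$. The number of candidates in $Y$ approved by all $\kappa$ terminals is thus at least
\[
L-4\nu(\kappa-1)\ge L-B+4\nu>L+1-B .
\]
At most $L+1-\kappa B$ of these candidates have no owner, so more than $(\kappa-1)B$ of them are owned by vertices of $R$. Each such vertex owns $B$ candidates in the layer, so there are at least $\kappa$ different owners. By construction, each owner is adjacent to all $\kappa$ chosen vertices.

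\smallskip
By Claims~3 and~4, the test accepts in this layer.
\end{proof}

Lemma~\ref{lem:accept} establishes (ii) and completes the proof of Theorem~\ref{thm:reduction}.

\end{document}
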